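\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\kk}{\kappa}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\AUC}{\mathrm{AUC}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Semiparametric ROC Analysis with an Imperfect Reference Standard
of Unknown Accuracy: Efficient Estimation and Minimax Rates under the
Box--Cox Density Ratio Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a biomarker is evaluated against an imperfect reference standard,
each nominal group is a mixture of healthy and diseased individuals.
Chang, Liu, Tian, and Li (2026) proved asymptotic normality for estimators
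of the receiver operating characteristic (ROC) curve and its summary
measures under a Box--Cox density ratio model. They assumed the two mixing
proportions to be known and left the unknown case open. We remove this
assumption. The proportions are identifiable for every continuous baseline
distribution. The empirical likelihood estimators of the ROC curve, the
area under it, Youden's index, and the sensitivity and specificity at the
optimal cutoff are jointly asymptotically normal and semiparametrically
efficient, and the bootstrap is consistent. No moment condition or compact
parameter space is needed. We also determine the cost of not knowing the
proportions. Over a natural class of models with Youden's index at least
$u$, the minimax error for a point of the curve, the area, or the index is
of order $\min(n^{-1/10},n^{-1/2}u^{-4})$. If the nominally healthy group
is known to be uncontaminated, the order is
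$\min(n^{-1/8},n^{-1/2}u^{-3})$.
\end{abstract}

\section{Introduction}

The diagnostic value of a positive continuous biomarker $T$ is usually
described by its receiver operating characteristic (ROC) curve. Write $D=1$
for a diseased individual and $D=0$ for a healthy one, and let $F_j$ be the
cumulative distribution function (cdf) of $T$ given $D=j$. The curve is
\[
\ROC(s)=1-F_1\{F_0^{-1}(1-s)\},\qquad 0<s<1.
\]
It is summarized by the area under it (AUC), by Youden's index, and by the
sensitivity and specificity at the cutoff that attains this index.

Many studies record only a nominal status $R\in\{0,1\}$, which may differ
from $D$. Put $\pi_j=\Pr(D=j\mid R=j)$. If $T$ and $R$ are independent
given $D$, the cdfs of $T$ in the two nominal groups are
\begin{equation}\label{mix}
F_0^*=\pi_0F_0+(1-\pi_0)F_1,\qquad F_1^*=(1-\pi_1)F_0+\pi_1F_1.
\end{equation}
For known $\pi=(\pi_0,\pi_1)$, Sun et al.\ (2024) estimated the ROC curve
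by inverting \eqref{mix}, and Sun et al.\ (2025) used a spline likelihood.
Chang et al.\ (2026) introduced the Box--Cox density ratio model (BC-DRM)
\begin{equation}\label{drm}
dF_1(t)=r(t)\,dF_0(t),\qquad r(t)=\exp\{\alpha+\beta B(t;\kk)\},
\end{equation}
in which $B(t;\kk)=(t^\kk-1)/\kk$, $B(t;0)=\log t$, and both
$\theta=(\alpha,\beta,\kk)$ and $F_0$ are unknown. Their main theorem gives
asymptotic normality of the empirical likelihood (EL) estimators of
$\ROC(s)$ at a fixed $s$ and of the four summary measures. It requires
$\pi$ to be known. They caution that identifiability may be lost otherwise,
and list the treatment of unknown $\pi$ as an open problem.

Unknown contamination has been studied under other structures. Blanchard
et al.\ (2016) identify $\pi$ through mutual irreducibility, which means
that $r$ has essential infimum $0$ and essential supremum $\infty$. This
fails in \eqref{drm} whenever $\kk\ne0$. For a log density ratio that is
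linear in a \emph{known} basis, see Lancaster and Imbens (1996) and Qin
(1999). For binary regression with misclassified responses, see Hausman
et al.\ (1998) and Duan et al.\ (2021). The closest result is that of Zhang
et al.\ (2026), who prove identifiability and asymptotic normality of the
EL parameter estimators under unknown label noise, again for a known basis.
Li et al.\ (2026) allow a nonparametric density ratio with one contaminated
sample, but their identification needs at least two covariates. These
results do not cover a single biomarker on an unknown scale, where
curvature in the observed density ratio may come either from the
transformation or from the contamination.

We show that the two sources of curvature can be separated, and we measure
how hard it is to separate them. Our contributions are the following.
\begin{itemize}
\item[(i)] We prove that $(\pi,\theta,F_0)$ is identifiable
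(Proposition~\ref{prop.id}).
\item[(ii)] We obtain all five normal limits of Chang et al.\ (2026)
without knowledge of $\pi$. We strengthen them to joint convergence, with
the ROC curve treated as a process, and we prove efficiency and bootstrap
consistency (Theorem~\ref{thm.clt}).
\item[(iii)] We find the minimax rate at every small signal strength
(Theorem~\ref{thm.rate}). The worst-case rate is $n^{-1/10}$, whereas
$n^{-1/2}$ is attainable when $\pi$ is known. We also give a confidence
band with finite-sample coverage.
\end{itemize}
The proofs of (iii) combine an inverse inequality with a two-point
construction that matches low-order terms. This strategy is familiar from
finite mixtures (Hardt and Price, 2015; Heinrich and Kahn, 2018). Yang and
Wu (2026) formulate it in general, and find a fifth-order rate in a
different problem, logistic regression with covariate measurement error.
What is specific to our problem is a formula for the Schwarzian derivative
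of the observed regression function, from which $\pi$ cancels.

Section~\ref{sec2} treats identifiability and estimation.
Section~\ref{sec3} states the limit theorem and the minimax rates, and
Section~\ref{sec4} discusses their scope. All proofs are in the
Supplementary Material that follows.

\section{Problem setup and estimation}\label{sec2}

\subsection{Problem setup and identifiability}

The data are independent random samples of sizes $n_0$ and $n_1$ from
$F_0^*$ and $F_1^*$. We pool them as $(T_i,R_i)$, $i=1,\ldots,n$, and keep
$\rho=n_1/n\in(0,1)$ fixed. We make three assumptions.
\begin{enumerate}
\item[A1.] $T$ and $R$ are independent given $D$, so that \eqref{mix} holds.
\item[A2.] $\pi_0+\pi_1>1$. The value of $\pi$ is unknown.
\item[A3.] $F_0$ is continuous, and \eqref{drm} holds with $\beta>0$.
\end{enumerate}
The case $\beta<0$ reduces to A3 on replacing $T$ by $1/T$.

\begin{proposition}\label{prop.id}
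Under A1--A3, the pair $(F_0^*,F_1^*)$ determines $\pi$, $\theta$, and $F_0$.
\end{proposition}

It is convenient to describe the model through the pooled distribution
$H=(1-\rho)F_0^*+\rho F_1^*$. Define
\[
\lambda=(1-\rho)(1-\pi_0)+\rho\pi_1,\quad
a=\frac{\rho(1-\pi_1)}{1-\lambda},\quad b=\frac{\rho\pi_1}{\lambda},\quad
\gamma=\alpha+\log\frac{\lambda}{1-\lambda}.
\]
The vector $\xi=(a,b,\gamma,\beta,\kk)$ lies in
$\Xi=\{0\le a<b\le1,\ \beta>0\}\subset\mathbb R^5$. In the pooled
population, the conditional probabilities of $D=1$ and of $R=1$ given $T=t$
are
\[
q_\xi(t)=\frac{1}{1+\exp\{-\gamma-\beta B(t;\kk)\}},\qquad
m_\xi(t)=a+(b-a)q_\xi(t).
\]
We omit the subscript when no confusion can arise. Conversely, take any
$\xi\in\Xi$ and any distribution $H$. Put $\lambda=\int q\,dH$,
$\bar\rho=\int m\,dH$, and $\alpha=\gamma-\log\{\lambda/(1-\lambda)\}$.
Then
\begin{equation}\label{inv}
dF_0=\frac{(1-q)\,dH}{1-\lambda},\quad dF_1=\frac{q\,dH}{\lambda},\quad
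\pi_0=\frac{(1-a)(1-\lambda)}{1-\bar\rho},\quad
\pi_1=\frac{b\lambda}{\bar\rho}
\end{equation}
define a BC-DRM, for which
\begin{equation}\label{obs}
dF_0^*=\frac{(1-m)\,dH}{1-\bar\rho},\quad dF_1^*=\frac{m\,dH}{\bar\rho},
\quad
\pi_0+\pi_1-1=\frac{(b-a)\lambda(1-\lambda)}{\bar\rho(1-\bar\rho)}.
\end{equation}
If $(\xi,H)$ was computed from a model, then $\bar\rho=\rho$ and
\eqref{inv} returns that model. Note that $\pi_0=1$ corresponds to $b=1$,
and $\pi_1=1$ to $a=0$.

\subsection{Empirical likelihood estimation}

Give $F_0$ mass $p_i$ at $T_i$. The maximum EL estimator (MELE) maximizes
\[
\sum_{i=1}^n\log p_i+\sum_{R_i=0}\log\{\pi_0+(1-\pi_0)r(T_i)\}
+\sum_{R_i=1}\log\{1-\pi_1+\pi_1r(T_i)\}
\]
over $p_i>0$, $\theta$ with $\beta>0$, and $\pi\in[0,1]^2$ with
$\pi_0+\pi_1>1$, subject to $\sum p_i=\sum p_ir(T_i)=1$. This is the
criterion of Chang et al.\ (2026), now maximized over $\pi$ as well. As in
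case--control logistic regression (Prentice and Pyke, 1979; Qin and Zhang,
1997), it reduces to a binary likelihood. Let
\[
L_n(\xi)=\sum_{i=1}^n
\bigl[R_i\log m_\xi(T_i)+(1-R_i)\log\{1-m_\xi(T_i)\}\bigr],
\]
and let $H_n$ be the empirical distribution of $T_1,\ldots,T_n$.

\begin{proposition}\label{prop.el}
If $L_n$ attains its maximum on $\Xi$, the MELEs are exactly the results of
applying \eqref{inv} to $(\wh\xi,H_n)$, with $\wh\xi$ a maximizer. The same
holds when $\pi_0$, $\pi_1$, or both are held at one.
\end{proposition}

When a true proportion equals one, we use the MELE that holds it at one,
and we delete the corresponding coordinate from $\xi$. This needs no prior
information. Step~1 of Section~S3 shows that the unrestricted MELE
satisfies $\wh\pi-\pi=O_p(n^{-1/4})$ in every case. Hence the rule that
refits with $\pi_j=1$ exactly when $\wh\pi_j>1-n^{-1/5}$ makes the correct
choice with probability tending to one.

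\subsection{Estimation of the ROC curve and summary measures}

The optimal cutoff $c_0$ is the unique solution of $r(c_0)=1$, or
equivalently of $q(c_0)=\lambda$. The summary measures are
\[
\AUC=\int F_0\,dF_1,\quad J=F_0(c_0)-F_1(c_0),\quad
\eta=1-F_1(c_0),\quad\tau=F_0(c_0).
\]
Here $J=\sup_t\{F_0(t)-F_1(t)\}$ is Youden's index. We estimate $c_0$, the
ROC curve, and these measures by substituting the MELE
$(\wh\theta,\wh F_0,\wh F_1)$.

\section{Statistical inference and minimax rates}\label{sec3}

\subsection{Asymptotic properties}

Let $P$ be the law under which $T\sim H$ and
$R\mid T\sim\mathrm{Bernoulli}\{m(T)\}$. A dot denotes the gradient in
$\xi$. Put $q_1=q$, $q_0=1-q$, $\lambda_j=\int q_j\,dH$,
$e_{j,t}(\cdot)=I(\cdot\le t)-F_j(t)$, and
\[
\dot\ell=\frac{\{R-m(T)\}\dot m(T)}{m(T)\{1-m(T)\}},\qquad
\cI=P\dot\ell\dot\ell^\top.
\]
We shall prove that $\cI$ is finite and positive definite. The influence
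functions for $F_j(t)$ and $c_0$ are
\begin{align*}
\psi_{j,t}&=\lambda_j^{-1}\Bigl\{q_j(T)e_{j,t}(T)
+\Bigl(\int\dot q_je_{j,t}\,dH\Bigr)^\top\cI^{-1}\dot\ell\Bigr\},\\
\psi_c&=\{\partial_tq(c_0)\}^{-1}\Bigl\{q(T)-\lambda
+\Bigl(\int\dot q\,dH-\dot q(c_0)\Bigr)^\top\cI^{-1}\dot\ell\Bigr\}.
\end{align*}
With $c_s=F_0^{-1}(1-s)$ and $f_0=dF_0/dt$, those for the ROC quantities
are
\begin{equation}\label{psi}
\begin{gathered}
\psi_{\ROC(s)}=r(c_s)\psi_{0,c_s}-\psi_{1,c_s},\qquad
\psi_{\AUC}=\int\psi_{0,t}\,dF_1(t)-\int\psi_{1,t}\,dF_0(t),\\
\psi_J=\psi_{0,c_0}-\psi_{1,c_0},\quad
\psi_\eta=-\psi_{1,c_0}-f_0(c_0)\psi_c,\quad
\psi_\tau=\psi_{0,c_0}+f_0(c_0)\psi_c.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm.clt}
Assume A1--A3. The MELE exists with probability tending to one. The
following converge jointly in distribution to a centered Gaussian limit:
\begin{enumerate}
\item[(i)] $\sqrt n(\wh\pi-\pi,\wh\theta-\theta,\wh c_0-c_0)$, and
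$\sqrt n(\wh F_j-F_j)$ in $\ell^\infty(0,\infty)$ for $j=0,1$;
\item[(ii)] $\sqrt n(\wh\ROC-\ROC)$ in $\ell^\infty(\mathcal S)$, for any
compact $\mathcal S\subset(0,1)$ such that $F_0^{-1}$ is continuous at
$1-s$ for all $s\in\mathcal S$;
\item[(iii)] $\sqrt n(\wh\AUC-\AUC)$ and $\sqrt n(\wh J-J)$;
\item[(iv)] $\sqrt n(\wh\eta-\eta)$ and $\sqrt n(\wh\tau-\tau)$, provided
that $F_0$ is differentiable at $c_0$.
\end{enumerate}
Estimators with influence functions $\psi$ and $\psi'$ have limiting
covariance $P\psi\psi'$. All these estimators are regular and
semiparametrically efficient. If some $\pi_j=1$, regularity and efficiency
refer to the model in which that value is fixed.

If the two samples are resampled separately with replacement and all
parameters are re-estimated, then the conditional law of the bootstrap
versions of (i)--(iv), centered at the estimates, converges in probability
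to the same limit.
\end{theorem}

The theorem concerns the global maximizer over the unbounded parameter
space, and it imposes no condition on the tails of $F_0$. By its last
assertion, percentile bootstrap intervals have the correct limiting
coverage whenever the limiting variance is positive.

\subsection{Minimax rates}

Theorem~\ref{thm.clt} concerns a fixed model. To see how its accuracy
depends on the strength of the biomarker, fix a constant $K$. Let $\cP_5$
consist of the models that satisfy A1--A3 and
\begin{gather*}
\pi_0+\pi_1\ge1+1/K,\qquad\beta\le K,\qquad|\kk|\le K,\qquad
\int|B(t;\kk)|\,dF_j(t)\le K\quad(j=0,1),\\
F_0(A)\ge|A|/K\quad\text{for all Borel }A\subset[e^{-1},e],
\end{gather*}
where $|A|$ is Lebesgue measure. For large $K$ this class contains the
lognormal, Weibull, and gamma models simulated by Chang et al.\ (2026). Let
$\cP_4$ be the subclass with $\pi_0=1$, as in their malaria study. The
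subscript is the exponent in the following inverse inequality.

\begin{proposition}\label{prop.stab}
Let $k\in\{4,5\}$. Take two models in $\cP_k$, mark the second by a tilde,
and put $d=\max_j\|F_j^*-\wt F_j^*\|_\infty$. For a constant $C$ depending
only on $K$, and all $s\in(0,1)$, each of
\[
\|F_j-\wt F_j\|_\infty,\qquad s\,|\ROC(s)-\wt\ROC(s)|,\qquad
|\AUC-\wt\AUC|,\qquad|J-\wt J|
\]
is at most $C\min(d^{1/k},\,dJ^{1-k})$.
\end{proposition}

\begin{theorem}\label{thm.rate}
Let $k\in\{4,5\}$, let $K$ exceed a sufficiently large absolute constant,
and write $\cP_k(u)$ for the models in $\cP_k$ with $J\ge u$. Let $\Psi$ be
$\AUC$, $J$, or $\ROC(s)$ for a fixed $s\in(0,1)$. There is $u_0>0$ for
which the following hold. Both $u_0$ and the constants implied by $\asymp$
depend only on $K$, $\rho$, and $s$.
\begin{enumerate}
\item[(i)] For all $n$ and all $0\le u\le u_0$,
\[
\inf_{\wh\Psi}\ \sup_{\cP_k(u)}E|\wh\Psi-\Psi|\ \asymp\
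\min\{n^{-1/(2k)},\ n^{-1/2}u^{1-k}\},
\]
where the infimum is over all estimators and the right side is
$n^{-1/(2k)}$ at $u=0$. A single estimator attains the upper bound for
every $u$.
\item[(ii)] For $\Psi=\AUC$ or $J$ and $0<u\le u_0$, the asymptotic
variance in Theorem~\ref{thm.clt} satisfies
$\sup_{\cP_k(u)}P\psi_\Psi^2\asymp u^{2-2k}$.
\end{enumerate}
\end{theorem}

Thus, with both proportions unknown, the worst-case variance of the MELE
grows like $J^{-8}$, and no estimator improves on $n^{-1/10}$ uniformly.
With $\pi$ known, inverting \eqref{mix} replaces the bound in
Proposition~\ref{prop.stab} by $Cd$, and the rate $n^{-1/2}$ is attained
uniformly.

The upper bound in (i) is attained by a minimum distance estimator
$\wt\Psi$. It uses the member of $\cP_k$ whose cdfs $F_0^*,F_1^*$ are
closest in supremum norm to the two empirical cdfs. The two estimators can
be combined: report the MELE if it lies within $n^{-1/4}$ of $\wt\Psi$, and
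report $\wt\Psi$ otherwise. The result has worst-case risk
$O(n^{-1/(2k)})$. At each fixed model covered by Theorem~\ref{thm.clt}, it
equals the MELE with probability tending to one, since both estimators are
$\sqrt n$-consistent there.

\subsection{Finite-sample confidence bands}

An empirical cdf based on $N$ observations is at supremum distance more
than $\epsilon$ from the true cdf with probability at most
$2\exp(-2N\epsilon^2)$ (Massart, 1990). Put
$\epsilon_n=[\log(4/\delta)/\{2\min(n_0,n_1)\}]^{1/2}$, and collect the
members of $\cP_k$ whose cdfs $F_0^*,F_1^*$ are within $\epsilon_n$ of the
empirical ones. For every true model in $\cP_k$ and every $n$, this set
contains the true model with probability at least $1-\delta$. On that event
the envelope of its ROC curves covers the whole true curve. By
Proposition~\ref{prop.stab}, its width at $s$ is then at most
$Cs^{-1}\min(\epsilon_n^{1/k},\epsilon_nJ^{1-k})$.

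\section{Discussion}\label{sec4}

Under the BC-DRM, root-$n$ inference for the ROC curve does not require the
accuracy of the reference standard to be known. Such knowledge remains
valuable for weak biomarkers, as Theorem~\ref{thm.rate} shows. The
proportions are identified through the form of \eqref{drm}, so the results
depend on that model being correct.

Our study is theoretical, and we have not examined finite-sample
performance numerically. Theorem~\ref{thm.rate} gives rates but not sharp
constants, and it does not cover $\eta$ and $\tau$. We have not shown that
the MELE alone attains the uniform rate. Its weak convergence up to the
endpoints of the ROC curve is also not addressed.

\section*{Supplementary Material}

Below, $c$ and $C$ are positive constants that may change from line to line.

\subsection*{S1. Two inequalities and the proof of
Proposition~\ref{prop.id}}

In this section we regard $q$ and $m$ as functions of $x=\log t$, and
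primes denote derivatives in $x$. With $z=\beta e^{\kk x}$,
\begin{equation}\label{ode}
q'=zq(1-q),\qquad z'=\kk z,\qquad m'=(b-a)zq(1-q).
\end{equation}
Let $\Xi_L=\{\xi\in\Xi:b-a\ge1/L,\ \max(|\gamma|,\beta,|\kk|)\le L\}$. Let
$\nu$ be a nonzero finite measure with compact support and no atoms. For a
distribution $H\ge\nu$, put $\|f\|_H=\sup_A|\int_Af\,dH|$, where $A$ ranges
over intervals. Clearly $\|f\|_H\le\|f\|_{L^2(H)}$. Constants in this
section depend only on $L$ and $\nu$.

The first lemma is an inequality of Bernstein type (see Roytwarf and
Yomdin, 1997). The use of a chain of ideals to obtain a linear differential
equation is taken from Novikov and Yakovenko (1999).

\begin{lemma}\label{lem1}
If $\xi,\wt\xi\in\Xi_L$ and $f=m_\xi-m_{\wt\xi}$, then
$\max_{0\le i\le5}|f^{(i)}(0)|\le C\|f\|_H$.
\end{lemma}

\begin{proof}
Let $W$ be a compact interval containing $0$ and the support of $\nu$. By
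\eqref{ode}, the two vectors $(a,b,q,z,\kk)$ belonging to $\xi$ and
$\wt\xi$ jointly solve a fixed polynomial differential equation in
$\mathbb R^{10}$. Hence $f,f',f'',\ldots$ are fixed polynomials in these
ten variables. By Hilbert's basis theorem, the ideals generated by
$f,\ldots,f^{(i)}$ eventually stop growing. There are therefore an integer
$N\ge6$ and fixed polynomials $Q_i$ such that
\begin{equation}\label{lin}
f^{(N)}=\sum_{i<N}Q_if^{(i)}.
\end{equation}
The coefficients $Q_i$ are bounded on $W$, uniformly in
$\xi,\wt\xi\in\Xi_L$.

Assume $f\not\equiv0$ on $W$, and rescale $f$ so that
$\max_{i<N}\sup_W|f^{(i)}|=1$. This preserves \eqref{lin}. We claim that
$\max_{\operatorname{supp}\nu}|f|\ge c_1$ for a constant $c_1>0$. If not, a
sequence of such functions tends to zero on $\operatorname{supp}\nu$. Their
$N$th derivatives are bounded by \eqref{lin}, so a subsequence converges in
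$C^{N-1}(W)$. The limit vanishes on $\operatorname{supp}\nu$. Fix $x_0$ in
this set. It is not isolated, because $\nu$ has no atoms. By Rolle's
theorem, all derivatives of the limit of order less than $N$ vanish at
$x_0$. Gronwall's inequality, applied to \eqref{lin} from $x_0$, now shows
that the subsequence tends to zero in $C^{N-1}(W)$. This contradicts the
normalization.

Choose $x_1\in\operatorname{supp}\nu$ with $|f(x_1)|\ge c_1$. Since
$|f'|\le1$, on $A=W\cap(x_1-c_1/2,x_1+c_1/2)$ the function $f$ has constant
sign and $|f|\ge c_1/2$. By compactness of the support, $\nu(A)$ is bounded
below uniformly in $x_1$. Hence $\|f\|_H\ge c_1\nu(A)/2\ge c$.
\end{proof}

\begin{lemma}\label{lem2}
If $\xi,\wt\xi\in\Xi_L$, then
$|\xi-\wt\xi|\le C\beta^{-k}\|m_\xi-m_{\wt\xi}\|_H$ with $k=5$. If
$b=\wt b=1$, the inequality holds with $k=4$.
\end{lemma}

\begin{proof}
Write $\Delta X$ for the value of $X$ at $\xi$ minus its value at $\wt\xi$,
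and put $d=\max_{i\le5}|\Delta m^{(i)}(0)|$. By Lemma~\ref{lem1} it
suffices to prove $|\Delta\xi|\le Cd/\beta^k$.

On $\Xi_L$, $q(0)$ is bounded away from $0$ and $1$. Thus \eqref{ode} gives
$m'(0)\asymp\beta$ and $m^{(i)}(0)=O(\beta)$ for $1\le i\le5$. If
$d\ge c\beta$, the claim holds because $\Xi_L$ is bounded. We may therefore
assume that $\epsilon=d/\beta$ is small. Then $\wt\beta\asymp\beta$. The
ratios $m^{(i)}(0)/m'(0)$, $2\le i\le5$, are bounded, and their differences
are $O(\epsilon)$. We first show that
\begin{equation}\label{kb}
|\Delta\kk|+|\Delta\beta|=O(\epsilon/\beta^{k-2}).
\end{equation}

\emph{The case $k=5$.} From \eqref{ode},
\begin{equation}\label{schw}
U:=\frac{m''}{m'}=\kk+z(1-2q),\qquad
S:=U'-\frac{U^2}{2}=-\frac{\kk^2+z^2}{2}.
\end{equation}
The function $S$ is the Schwarzian derivative of $m$. The numbers
\[
S(0)=-(\kk^2+\beta^2)/2,\qquad S'(0)=-\kk\beta^2,\qquad
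S''(0)=-2\kk^2\beta^2
\]
are polynomials in the ratios above, so their differences are
$O(\epsilon)$. The identity
$\Delta(\kk^2\beta^2)=\kk\beta^2\Delta\kk+\wt\kk\Delta(\kk\beta^2)$ and its
counterpart with $\xi$ and $\wt\xi$ exchanged give
\[
(|\kk|+|\wt\kk|)\,|\Delta\kk|=O(\epsilon/\beta^2).
\]
It follows that $\Delta(\kk^2)$, and hence $\Delta(\beta^2)$, is
$O(\epsilon/\beta^2)$. So $\Delta\beta=O(\epsilon/\beta^3)$. If
$|\wt\kk|>\beta$, the last display gives $\Delta\kk=O(\epsilon/\beta^3)$.
If $|\wt\kk|\le\beta$, the same bound follows from
$\beta^2\Delta\kk=\Delta(\kk\beta^2)-\wt\kk\Delta(\beta^2)$.

\emph{The case $k=4$.} Now $1-m=(1-a)(1-q)$, which is bounded away from
zero at $x=0$, and
\begin{equation}\label{V}
\frac{m'}{1-m}=zq,\qquad V:=U+\frac{2m'}{1-m}=\kk+z.
\end{equation}
The differences of $V(0)=\kk+\beta$, $V'(0)=\kk\beta$, and
$V''(0)=\kk^2\beta$ are therefore $O(\epsilon)$. As before,
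$\Delta(\kk^2\beta)=\kk\beta\Delta\kk+\wt\kk\Delta(\kk\beta)$ and its
counterpart give $(|\kk|+|\wt\kk|)|\Delta\kk|=O(\epsilon/\beta)$. Then
\[
\beta\Delta\kk=\Delta(\kk\beta)-\wt\kk\Delta(\kk+\beta)+\wt\kk\Delta\kk
=O(\epsilon/\beta).
\]
Together with $\Delta(\kk+\beta)=O(\epsilon)$, this proves \eqref{kb}.

In both cases, \eqref{kb} and $U(0)=\kk+\beta\{1-2q(0)\}$ give
$\Delta q(0)=O(\epsilon/\beta^{k-1})$. The same bound follows in turn for
the differences of $\gamma=\log[q(0)/\{1-q(0)\}]$, of
$b-a=m'(0)/[\beta q(0)\{1-q(0)\}]$, and of $a=m(0)-(b-a)q(0)$. Finally,
$\epsilon/\beta^{k-1}=d/\beta^k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.id}]
Two models with the same $(F_0^*,F_1^*)$ have the same $H$. By \eqref{obs},
their functions $m$ agree $H$-almost everywhere. Both parameters lie in
some $\Xi_L$. Take for $\nu$ the restriction of $H$ to a compact interval
of positive mass. Lemma~\ref{lem2} shows that the two values of $\xi$
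coincide, and \eqref{inv} completes the proof.
\end{proof}

\subsection*{S2. Proof of Proposition~\ref{prop.el}}

For $\omega>0$, the function $\omega m_\xi/(1-m_\xi+\omega m_\xi)$ equals
$m_{\xi_\omega}$, where $\xi_\omega$ has the same $\beta$ and $\kk$ as
$\xi$, and
\begin{equation}\label{odds}
a_\omega=\frac{\omega a}{1-a+\omega a},\quad
b_\omega=\frac{\omega b}{1-b+\omega b},\quad
\gamma_\omega=\gamma+\log\frac{1-b+\omega b}{1-a+\omega a}.
\end{equation}
This map preserves $\Xi$ and each of the restrictions $a=0$ and $b=1$. The
derivative of $L_n(\xi_\omega)$ at $\omega=1$ is
$\sum\{R_i-m_\xi(T_i)\}$. Every maximizer therefore satisfies
$\int m_{\wh\xi}\,dH_n=\rho$.

A feasible point of the EL problem corresponds to a pair $(\xi,H)$ with
$\int m_\xi\,dH=\rho$, where $H$ has masses $h_i$ at the $T_i$. By
\eqref{obs}, its criterion value is
\[
\sum_i\log h_i+L_n(\xi)-n_0\log(1-\rho)-n_1\log\rho.
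\]
The first term is maximized exactly at $H=H_n$, and the second exactly at
the maximizers $\wh\xi$. We have just seen that these pairs are feasible.
\qed

\subsection*{S3. Proof of Theorem~\ref{thm.clt}}

Write $\xi_0$ for the true parameter and $P_n$ for the empirical measure of
the pairs $(T_i,R_i)$. The process $\sqrt n(P_n-P)$ is a fixed linear
combination of the two independent within-sample empirical processes. We
use the following results from van der Vaart and Wellner (1996).
\begin{itemize}
\item Indicators of half-lines multiplied by a fixed square-integrable
function form a Donsker class (Sections 2.5 and 2.6).
\item For a Donsker class, the bootstrap empirical process converges
conditionally, in probability, to the same limit as the empirical process
(Theorem 3.6.1).
\item Hadamard differentiable maps preserve weak convergence and bootstrap
consistency (Theorems 3.9.4 and 3.9.11).
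\item In a locally asymptotically normal model, the limit law of any
regular estimator of a differentiable parameter is a convolution of the
Gaussian law given by the efficient influence function with another law
(Theorem 3.11.2).
\end{itemize}

\paragraph{Step 1: existence and consistency.}
Put $p_\xi=m_\xi^R(1-m_\xi)^{1-R}$. If $L_n(\xi)\ge L_n(\xi_0)$, then
$P_n(p_\xi/p_{\xi_0})^{1/2}\ge1$, since $\log y\le2(\sqrt y-1)$. The
difference $1-P(p_\xi/p_{\xi_0})^{1/2}$ is a squared Hellinger distance and
is at least $\|m_\xi-m\|_{L^2(H)}^2/8$, where $m=m_{\xi_0}$. Hence
\[
\frac18\|m_\xi-m\|_{L^2(H)}^2\le
(P_n-P)\Bigl\{\sqrt{m_\xi}\,\frac{R}{\sqrt m}
+\sqrt{1-m_\xi}\,\frac{1-R}{\sqrt{1-m}}\Bigr\}.
\]
The functions $\sqrt{m_\xi}$ and $\sqrt{1-m_\xi}$ are monotone with values
in $[0,1]$, so they are mixtures of indicators of half-lines. The weights
$R/\sqrt m$ and $(1-R)/\sqrt{1-m}$ have second moment one. The right side
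is therefore $O_p(n^{-1/2})$, uniformly over $\Xi$.

Next we show that $\|m_{\xi_i}-m\|_{L^2(H)}\to0$ implies $\xi_i\to\xi_0$.
Pass to a subsequence along which $m_{\xi_i}\to m$ almost everywhere,
$a_i\to a_\infty$, and $b_i\to b_\infty$. Since $H$ is continuous, we can
choose five points of convergence $t_0<\cdots<t_4$. Then
\[
a_\infty\le m(t_0)<\cdots<m(t_4)\le b_\infty.
\]
So $\gamma_i+\beta_iB(t_l;\kk_i)$ has a finite limit for $l=1,2,3$, and
these limits increase strictly in $l$. Consequently the ratio
\[
\frac{B(t_3;\kk)-B(t_2;\kk)}{B(t_2;\kk)-B(t_1;\kk)},
\]
evaluated at $\kk_i$, has a finite positive limit. This ratio tends to
$\infty$ as $\kk\to\infty$, and to $0$ as $\kk\to-\infty$. Thus $\kk_i$ is
bounded, and then so are $\beta_i$ and $\gamma_i$. The subsequence lies in
some $\Xi_L$, and it converges to $\xi_0$ by Lemma~\ref{lem2}. The same
argument applies to every subsequence, which proves the assertion.

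Applying Lemma~\ref{lem2} in a neighborhood of $\xi_0$ now gives
\[
\sup\{|\xi-\xi_0|:\xi\in\Xi,\ L_n(\xi)\ge L_n(\xi_0)\}=O_p(n^{-1/4}).
\]
With probability tending to one, this level set lies in a compact subset of
$\Xi$, so a maximizer exists. The conclusion holds with or without the
boundary restrictions. By \eqref{inv} and the bound on $\dot q$ in Step~2,
it also gives $\wh\pi-\pi=O_p(n^{-1/4})$.

\paragraph{Step 2: expansion of $\wh\xi$.}
With $x=\log t$, we have $\partial_\kk^iB=\int_0^xy^ie^{\kk y}dy$. We claim
that
\begin{equation}\label{Bder}
|\partial_\kk^iB(t;\kk)|\le C_i|B(t;\kk)|^{i+1}
\qquad\text{for all }t\text{ and }\kk.
\end{equation}
By the symmetry $(x,\kk)\mapsto(-x,-\kk)$, we may take $x>0$. If $\kk\ge0$,
then $x\le B$ and the integral is at most $x^iB$. If $\kk<0$, put
$l=\min(x,1/|\kk|)$. Then $B\ge l/e$, and the integral is at most
$i!\,l^{i+1}$. This proves \eqref{Bder}.

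Let $g=\gamma+\beta B$. Near $\xi_0$, \eqref{Bder} bounds the
$\xi$-derivatives of $g$ of order at most three by a polynomial in $|g|$.
The derivatives of the logistic function at $g$ are $O(e^{-|g|})$. Hence
the derivatives of $q_\xi$ and $m_\xi$ up to order three are bounded,
uniformly in $t$ and in $\xi$ near $\xi_0$. If $0<a<b<1$, the same is true
of $\log p_\xi$.

If $b=1$, the only additional term to control is $(1-R)\log(1-q_\xi)$,
which is integrated against $F_0^*=F_0$. Its derivatives of orders one to
three are bounded by $C\min(1,e^g)(1+|g|)^6$. This is bounded for $t\le1$,
and also for $t>1$ if the true value $\kk_0$ is negative. If $\kk_0\ge0$,
$t>1$, and $\kk\le\kk_0+\epsilon$, then
\[
0\le B(t;\kk)\le t^\epsilon B(t;\kk_0)
\le e^{\epsilon B(t;\kk_0)}B(t;\kk_0).
\]
Since $\int r\,dF_0=1$, these derivatives have a square-integrable envelope
when $\epsilon$ is small. The case $a=0$ is symmetric.

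In particular, $\cI$ is finite. Apply Lemma~\ref{lem2} to $\xi_0$ and
$\xi_0+\epsilon v$, and let $\epsilon\to0$. This gives
\begin{equation}\label{info}
c\beta^k|v|\le\|v^\top\dot m\|_{L^2(H)}\le(v^\top\cI v)^{1/2},
\end{equation}
with $k=5$, or $k=4$ when $b$ is held at one. So $\cI$ is positive
definite. The true value is interior in the free coordinates, and
$P\dot\ell=0$. The expected Hessian of $\log p_\xi$ at $\xi_0$ is $-\cI$. A
Taylor expansion of the score equation gives
\[
\wh\xi-\xi_0=\cI^{-1}P_n\dot\ell+o_p(n^{-1/2}).
\]

\paragraph{Step 3: part (i).}
Let $\wh q_j$ be $q_j$ evaluated at $\wh\xi$. By Proposition~\ref{prop.el},
\[
\wh F_j(t)-F_j(t)=\frac{P_n(\wh q_je_{j,t})}{P_n\wh q_j},\qquad
P(q_je_{j,t})=0.
\]
By Step~2, $\wh q_j=q_j+\dot q_j^\top(\wh\xi-\xi_0)+O_p(n^{-1})$ uniformly.
Also $P_n(\dot q_je_{j,t})\to P(\dot q_je_{j,t})$ uniformly in $t$.
Therefore
\[
\sup_t|\wh F_j(t)-F_j(t)-P_n\psi_{j,t}|=o_p(n^{-1/2}).
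\]
Similarly, $\wh\lambda=P_n\wh q_1$ has influence function
$q-\lambda+(\int\dot q\,dH)^\top\cI^{-1}\dot\ell$. The quantities $\pi$,
$\theta$, and $c_0$ are smooth functions of $(\xi,\lambda)$. For $c_0$ this
follows from $q_\xi(c_0)=\lambda$ and the implicit function theorem, which
yields $\psi_c$. The functions $\psi_{j,t}$ form a Donsker class in each
sample, and (i) follows. The limit processes are continuous in $t$ because
$H$ is continuous.

\paragraph{Step 4: parts (ii)--(iv).}
We verify Hadamard differentiability at $(F_0,F_1,c_0)$, tangentially to
continuous functions. Let $G_j=F_j+\epsilon h_j^\epsilon$ be cdfs, where
$h_j^\epsilon$ converges uniformly to a bounded continuous $h_j$ as
$\epsilon\to0$. Let $c^\epsilon=c_0+\epsilon\dot c+o(\epsilon)$.

The jumps of $G_0$ are uniformly $o(\epsilon)$. Hence
$t_s=G_0^{-1}(1-s)$ satisfies $G_0(t_s)=1-s+o(\epsilon)$. The continuity
condition on $F_0^{-1}$ and compactness give $t_s\to c_s$ uniformly on
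$\mathcal S$. Thus
\[
F_0(t_s)-F_0(c_s)=-\epsilon h_0(c_s)+o(\epsilon).
\]
Since $r$ is continuous,
$F_1(t_s)-F_1(c_s)=\{r(c_s)+o(1)\}\{F_0(t_s)-F_0(c_s)\}$. So the ROC map
has derivative $r(c_s)h_0(c_s)-h_1(c_s)$, uniformly on $\mathcal S$.

Integration by parts gives
\[
\int G_0\,dG_1-\int F_0\,dF_1
=\epsilon\int h_0^\epsilon\,dG_1-\epsilon\int h_1^\epsilon\,dF_0.
\]
As $G_1\to F_1$ weakly, the AUC map has derivative
$\int h_0\,dF_1-\int h_1\,dF_0$.

Because $r(c_0)=1$ and $F_0$ is continuous,
$\int_{c_0}^{c^\epsilon}(1-r)\,dF_0=o(\epsilon)$. Hence
$G_0(c^\epsilon)-G_1(c^\epsilon)$ has derivative $h_0(c_0)-h_1(c_0)$. If
$f_0(c_0)$ exists, then $F_1$ has the same derivative at $c_0$, and
$G_j(c^\epsilon)$ has derivative $h_j(c_0)+f_0(c_0)\dot c$. The delta
method proves (ii)--(iv), with the influence functions \eqref{psi}.

\paragraph{Step 5: covariance and efficiency.}
Consider a smooth curve through $\xi_0$ with derivative $v$. Let
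$dH_\epsilon/dH=1+\epsilon\phi+o(\epsilon)$ uniformly, where $\phi$ is
bounded and continuous with $\int\phi\,dH=0$. Through \eqref{inv} this
defines a submodel. By the bounds in Step~2, it is differentiable in
quadratic mean in each sample, and hence locally asymptotically normal. By
\eqref{obs}, its score is $w-E(w\mid R)$, where $w=\phi(T)+v^\top\dot\ell$.

Differentiating \eqref{inv} and using $E(\dot\ell\mid T)=0$, we obtain
\[
\frac{d}{d\epsilon}F_j(t)\Big|_{\epsilon=0}
=\lambda_j^{-1}\int(q_j\phi+v^\top\dot q_j)e_{j,t}\,dH=P(\psi_{j,t}w),
\]
uniformly in $t$. The same calculation applies to $\xi$ and $\lambda$. By
the chain rule and Step~4, each target with influence function $\psi$ has
derivative $P(\psi w)$.

Now take the curve \eqref{odds} together with
$dH_\omega\propto(1-m+\omega m)\,dH$. It leaves $(\pi,\theta,F_0)$
unchanged, and it has $w=(m-\rho)+(R-m)=R-\rho$. Hence
$P\{\psi(R-\rho)\}=0$. Since $P\psi=0$, we get $E(\psi\mid R)=0$. The
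two-sample limiting covariance is therefore $P\psi\psi'$, and
$P(\psi w)=P[\psi\{w-E(w\mid R)\}]$.

Each $\psi$ is a mean-zero function of $T$ plus a linear combination of the
entries of $\dot\ell$. Since $E(\psi\mid R)=0$, it lies in the $L^2(P)$
closure of the scores. It is thus the efficient influence function. Le
Cam's third lemma gives regularity, and the convolution theorem gives
efficiency.

\paragraph{Step 6: the bootstrap.}
Let $P_n^\circ$ be the bootstrap empirical measure. Steps 1--3 use only two
properties of $P_n$. One is that $P_n-P=O_p(n^{-1/2})$ uniformly over fixed
Donsker classes. The other is the law of large numbers for fixed integrable
functions. Both hold for $P_n^\circ$ under the joint law of the data and
the resampling. The expansions in Step~3 therefore hold with $P_n^\circ$ in
place of $P_n$. Subtracting the original expansions shows that each
centered bootstrap estimator in (i) equals
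$(P_n^\circ-P_n)\psi+o_p(n^{-1/2})$, uniformly in $t$. The bootstrap
central limit theorem in each sample, Step~4, and the bootstrap delta
method finish the proof. \qed

\subsection*{S4. Proof of Proposition~\ref{prop.stab} and of the upper
bounds in Theorem~\ref{thm.rate}}

Consider a model in $\cP_5$. Nonnegativity of the Kullback--Leibler
divergence gives
\[
\alpha+\beta\int B\,dF_0\le0\le\alpha+\beta\int B\,dF_1.
\]
Hence $|\alpha|\le K\beta$. Since $1-r\le-\log r$,
\begin{equation}\label{Jb}
J=\int(1-r)_+\,dF_0\le\int|\alpha+\beta B|\,dF_0\le2K\beta.
\end{equation}
Also $\pi_j\ge1/K$, so $\lambda$ is bounded away from $0$ and $1$. With
\eqref{obs}, this shows that $\xi\in\Xi_L$ and $H\ge\nu$, for some $L$ and
$\nu$ depending only on $K$ and $\rho$. Finally, \eqref{inv} can be written
as
\begin{equation}\label{dec}
F_0=H-\frac{\Gamma}{b-\bar\rho},\qquad F_1=H+\frac{\Gamma}{\bar\rho-a},
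\qquad\Gamma(t)=\int_0^t(m-\bar\rho)\,dH.
\end{equation}
The denominators equal $(b-a)(1-\lambda)$ and $(b-a)\lambda$, and are
bounded away from zero. By \eqref{obs},
$\Gamma=\bar\rho(1-\bar\rho)(F_1^*-F_0^*)$, so $\|\Gamma\|_\infty\le J$.

\begin{proof}[Proof of Proposition~\ref{prop.stab}]
The statement does not involve the sample sizes, so we may represent both
models with $\rho=1/2$. For an interval $A$,
\[
\int_A(m-\wt m)\,dH=\tfrac12(F_1^*-\wt F_1^*)(A)+\int_A\wt m\,d(\wt H-H).
\]
The function $\wt mI_A$ is a mixture of indicators of intervals. Hence
$\|m-\wt m\|_H\le3d$. By Lemma~\ref{lem2} and \eqref{Jb},
$|a-\wt a|+|b-\wt b|\le C\min(1,dJ^{-k})$. Now \eqref{dec} gives
\[
\mathcal E:=\max_j\|F_j-\wt F_j\|_\infty\le C\{d+\min(J,dJ^{1-k})\}.
\]
We have $\min(J,dJ^{1-k})\le d^{1/k}$, $d\le1$, and $J\le1$. This proves
the bound for the cdfs.

The differences in AUC and in $J$ are at most $2\mathcal E$. For the ROC
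curve, monotonicity of $r$ gives $r(c_s)s\le\ROC(s)\le1$ and
\[
1-F_1(t)\le\ROC(s)+r(c_s)\{1-F_0(t)-s\}\qquad\text{for all }t.
\]
Taking $t=\wt F_0^{-1}(1-s)$ yields
$\wt\ROC(s)\le\ROC(s)+\mathcal E+\mathcal E/s$. The reverse inequality
follows by exchanging the models.
\end{proof}

\paragraph{Upper bound in (i).}
Fix a countable subset of $\cP_k$ that is dense for the distance $d$. One
exists because continuous cdfs are separable in the supremum norm. Select
the first member whose distance to the pair of empirical cdfs is within
$1/n$ of the infimum, and let $\wt\Psi$ be its value of $\Psi$. Let $D_n$
be the distance from the true pair to the empirical pair. The selected
model is within $2D_n+1/n$ of the true one. Massart's inequality gives
$ED_n\le Cn^{-1/2}$. By Proposition~\ref{prop.stab} and Jensen's
inequality,
\[
E|\wt\Psi-\Psi|\le C\min\{n^{-1/(2k)},n^{-1/2}J^{1-k}\}.
\]

\paragraph{Upper bound in (ii).}
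Let $\mu=\lambda_j^{-1}\int\dot q_je_{j,t}\,dH$. Then $v^\top\mu$ is the
derivative of $F_j(t)$ in the direction $v$ with $H$ fixed. Differentiate
\eqref{dec}, and use \eqref{info} and \eqref{Jb}. This gives
\[
|v^\top\mu|\le C\bigl(\|v^\top\dot m\|_{L^2(H)}+J|v|\bigr)
\le CJ^{1-k}(v^\top\cI v)^{1/2}.
\]
Hence $\mu^\top\cI^{-1}\mu\le CJ^{2-2k}$, and
$P\psi_{j,t}^2\le CJ^{2-2k}$ uniformly in $t$. By \eqref{psi}, the same
bound holds for $\psi_{\AUC}$ and $\psi_J$. \qed

\subsection*{S5. Proof of the lower bounds in Theorem~\ref{thm.rate}}

\paragraph{Step 1: matching derivatives.}
We construct a smooth curve
$\xi_\zeta=(a_\zeta,b_\zeta,\gamma_\zeta,\beta_\zeta,\kk_\zeta)$ in $\Xi$,
for $\zeta$ near zero. Write $M_\zeta(x)=m_{\xi_\zeta}(e^x)$, and let
$\bar q_\zeta$ be the logistic function of $\gamma_\zeta$. The curve will
satisfy
\begin{equation}\label{jet}
M_\zeta^{(i)}(0)=M_{-\zeta}^{(i)}(0)\qquad(0\le i\le k-1).
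\end{equation}

For $k=5$, take
\[
\kk_\zeta=\sqrt{1-\zeta^2/3}+\zeta,\qquad
\beta_\zeta=\sqrt{3-\kk_\zeta^2},\qquad
\bar q_\zeta=\frac12+\frac{\kk_\zeta-1}{2\beta_\zeta}.
\]
Start from $(a_0,b_0)=(1/4,3/4)$. Choose $b_\zeta-a_\zeta$ to keep
$M_\zeta'(0)$ constant, and then $a_\zeta$ to keep $M_\zeta(0)$ constant.
By \eqref{schw}, $U(0)=1$, $S(0)=-3/2$, and
$S'(0)=\kk_\zeta^3-3\kk_\zeta$. The last expression is even in $\zeta$,
since its odd part is $\zeta\{3(1-\zeta^2/3)+\zeta^2-3\}=0$. The five
numbers $M(0),M'(0),U(0),S(0),S'(0)$ determine the derivatives of $M$ at
zero up to order four. So \eqref{jet} holds.

For $k=4$, take
\[
\kk_\zeta=1+\zeta,\quad\beta_\zeta=1-\zeta,\quad
\bar q_\zeta=\frac1{2\beta_\zeta},\quad b_\zeta=1,\quad
1-a_\zeta=\frac1{4(1-\bar q_\zeta)}.
\]
By \eqref{V}, $M(0)=3/4$, $M'(0)=1/8$, $V(0)=2$, and $V'(0)=1-\zeta^2$.
These determine the derivatives up to order three, so \eqref{jet} holds
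again.

In both cases $\beta_0\ge1$, and $d\beta_\zeta/d\zeta\le-1/\sqrt2$ at
$\zeta=0$.

\paragraph{Step 2: the models.}
Let $H$ be the law under which $x=\log T$ is uniform on $[-1,1]$. For $h>0$,
define the model $\mathcal M_{h,\zeta}$ by applying \eqref{inv} to $H$ and
$(a_\zeta,b_\zeta,\gamma_\zeta,h\beta_\zeta,h\kk_\zeta)$. Its function $m$
is $M_\zeta(hx)$.

As $(h,\zeta)\to0$, the densities $dF_j/dH$ tend uniformly to one. By
\eqref{obs}, $\pi_0+\pi_1-1$ tends to $1/2$ for $k=5$ and to $2/3$ for
$k=4$. Hence $\mathcal M_{h,\zeta}\in\cP_k$ for $h\le h_0$ and
$|\zeta|\le\zeta_0$, if $h_0$ and $\zeta_0$ are small and $K$ is large.

By \eqref{jet} and Taylor's theorem,
$|M_\zeta(hx)-M_{-\zeta}(hx)|\le C|\zeta|h^k$ on $[-1,1]$. By \eqref{obs},
the densities $dF_j^*/dH$ are bounded away from zero, and
\begin{equation}\label{close}
\Bigl\|\frac{dF_{j,h,\zeta}^*}{dH}-\frac{dF_{j,h,-\zeta}^*}{dH}
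\Bigr\|_\infty\le C|\zeta|h^k.
\end{equation}
The Kullback--Leibler divergence between the two laws of the whole data set
is therefore at most $Cn\zeta^2h^{2k}$.

\paragraph{Step 3: separation of the targets.}
Expanding \eqref{inv} in $h$ gives
\[
\frac{dF_1}{dH}=1+h\beta_\zeta(1-\bar q_\zeta)x+O(h^2),\qquad
\frac{dF_0}{dH}=1-h\beta_\zeta\bar q_\zeta x+O(h^2).
\]
Thus $(F_0-F_1)(e^x)=h\beta_\zeta(1-x^2)/4+O(h^2)$, and
$\log c_s=1-2s+O(h)$. The formulas remain meaningful for $h\le0$, and the
densities are smooth and positive. By the implicit function theorem, the
ROC curve is jointly smooth in $(s,h,\zeta)$ for $s\in[0,1]$ and
$(h,\zeta)$ near zero. Hence
\[
\ROC_{h,\zeta}(s)=s+h\beta_\zeta s(1-s)+h^2Z(s,h,\zeta)
\]
with $Z$ smooth. For $\zeta>0$ it follows that, uniformly in $s$,
\[
\ROC_{h,-\zeta}(s)-\ROC_{h,\zeta}(s)
=h(\beta_{-\zeta}-\beta_\zeta)s(1-s)+O(h^2\zeta).
\]
Decrease $h_0$ and $\zeta_0$ if necessary. Then
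$\beta_{-\zeta}-\beta_\zeta\ge\zeta$. Moreover, $J=\max_s\{\ROC(s)-s\}$ is
at least $h/8$, and the maximum is attained in $[1/4,3/4]$. Evaluate the
last display at the fixed $s$, integrate it, or evaluate it at the
maximizer for $\mathcal M_{h,\zeta}$. In all three cases we obtain
\begin{equation}\label{sep}
\Psi(\mathcal M_{h,-\zeta})-\Psi(\mathcal M_{h,\zeta})\ge ch\zeta
\qquad(0<h\le h_0,\ 0<\zeta\le\zeta_0).
\end{equation}

\paragraph{Step 4: conclusion.}
Put $u_0=h_0/8$. For $0\le u\le u_0$, choose
\[
h=\max\{8u,\ h_0n^{-1/(2k)}\},\qquad\zeta=\zeta_1n^{-1/2}(h_0/h)^k,
\]
where $\zeta_1\le\zeta_0$ is a small constant. Then $h\le h_0$ and
$\zeta\le\zeta_1$, and both models $\mathcal M_{h,\pm\zeta}$ belong to
$\cP_k(u)$. Their divergence is at most $C\zeta_1^2$. By Pinsker's
inequality, their total variation distance is at most $1/2$ when $\zeta_1$
is small.

For any estimator, the sum of the two risks is at least the distance
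between the targets times one minus the total variation distance. By
\eqref{sep}, the larger risk is at least
\[
ch\zeta\ge cn^{-1/2}h^{1-k}\ge c\min\{n^{-1/(2k)},n^{-1/2}u^{1-k}\}.
\]
This proves (i).

For (ii), take $h=8u$ and consider the path
$\zeta\mapsto\mathcal M_{h,\zeta}$ at $\zeta=0$. When represented with the
actual $\rho$, it is a submodel of the kind used in Step~5 of Section~S3.
By \eqref{close}, its score is bounded by $Ch^k$. By \eqref{sep}, the
derivative of $\Psi$ along it has absolute value at least $ch$. That
derivative is the inner product of $\psi_\Psi$ with the score. The
Cauchy--Schwarz inequality therefore gives
$P\psi_\Psi^2\ge ch^{2-2k}\ge cu^{2-2k}$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Blanchard, G., M. Flaska, G. Handy, S. Pozzi, and C. Scott (2016).
Classification with asymmetric label noise: Consistency and maximal
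denoising. \emph{Electronic Journal of Statistics} 10, 2780--2824.
\item Chang, Y., S. Liu, Q. Tian, and P. Li (2026). Semiparametric receiver
operating characteristic analysis in the presence of an imperfect reference
standard via a Box--Cox density ratio model. arXiv:2609.09401.
\item Duan, R., Y. Ning, J. Shi, R. J. Carroll, T. Cai, and Y. Chen (2021).
On the global identifiability of logistic regression models with
misclassified outcomes. arXiv:2103.12846.
\item Hardt, M. and E. Price (2015). Tight bounds for learning a mixture of
two Gaussians. \emph{Proceedings of the 47th ACM Symposium on Theory of
Computing}, 753--760.
\item Hausman, J. A., J. Abrevaya, and F. M. Scott-Morton (1998).
Misclassification of the dependent variable in a discrete-response setting.
\emph{Journal of Econometrics} 87, 239--269.
\item Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal
minimax rates for finite mixture estimation. \emph{Annals of Statistics}
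46, 2844--2870.
\item Lancaster, T. and G. Imbens (1996). Case-control studies with
contaminated controls. \emph{Journal of Econometrics} 71, 145--160.
\item Li, C., W. Xu, and P. Sang (2026). Identifiable learning from
positive and unlabeled data via a block additive density ratio model.
arXiv:2612.47769.
\item Massart, P. (1990). The tight constant in the
Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18,
1269--1283.
\item Novikov, D. and S. Yakovenko (1999). Trajectories of polynomial
vector fields and ascending chains of polynomial ideals. \emph{Annales de
l'Institut Fourier} 49, 563--609.
\item Prentice, R. L. and R. Pyke (1979). Logistic disease incidence models
and case-control studies. \emph{Biometrika} 66, 403--411.
\item Qin, J. (1999). Empirical likelihood ratio based confidence intervals
for mixture proportions. \emph{Annals of Statistics} 27, 1368--1384.
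\item Qin, J. and B. Zhang (1997). A goodness-of-fit test for logistic
regression models based on case-control data. \emph{Biometrika} 84,
609--618.
\item Roytwarf, N. and Y. Yomdin (1997). Bernstein classes. \emph{Annales
de l'Institut Fourier} 47, 825--858.
\item Sun, J., C. Tang, W. Xie, and X.-H. Zhou (2024). Nonparametric
receiver operating characteristic curve analysis with an imperfect gold
standard. \emph{Biometrics} 80.
\item Sun, Y., P. Sang, Q. Tian, and P. Li (2025). Likelihood-based
nonparametric receiver operating characteristic curve analysis in the
presence of imperfect reference standard. arXiv preprint.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence
and Empirical Processes}. New York: Springer.
\item Yang, K. and Y. Wu (2026). Exact global minimax risk near
nonidentification. arXiv:2610.32546.
\item Zhang, Q., Q. Tian, and P. Li (2026). Neyman--Pearson multiclass
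classification under label noise via empirical likelihood.
arXiv:2603.21623.
\end{list}

\end{document}
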